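# The Expressive Power of Non-monotonic Negation in Probabilistic Deductive Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng and Subrahmanian defined stable, Hoare-minimal and Smyth-minimal semantics for probabilistic deductive databases with negation, and asked whether negation as failure yields a proof procedure. We determine exactly which sets of input probabilities these databases define under cautious reasoning. With computable annotation functions, negation-free programs define the $\Pi^1_1$ sets. The Hoare-minimal semantics defines the sets decidable from finitely many hyperjumps, the stable semantics the $\Pi^1_2$ sets, and the Smyth-minimal semantics the $\Pi^1_3$ sets. Three fixed annotation functions, used in heads and bodies, suffice. With semialgebraic annotation functions the first three semantics are decidable, but the fourth defines exactly the $\Pi^1_1$ sets, even when no annotation function is used. Outside these three decidable cases, none of the classes considered has a sound and complete proof procedure.

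## 1 Introduction

Ng and Subrahmanian [19, 20, 21] developed deductive databases whose clauses carry probability intervals. The endpoints of an interval may be computed from *annotation variables* by computable *annotation functions*. In [19] they added non-monotonic negation and gave the resulting *gp-programs* three semantics, based on stable formula functions, on Hoare-minimal stable classes, and on Smyth-minimal stable classes.

That paper closes with the problem of finding a proof procedure, and asks whether negation as failure is enough. A positive answer looks plausible, since the Herbrand base is finite. However, each atom carries real numbers, and it has not been clear how much recursion and negation can do with them.

We measure this by supplying one input probability $r$ and asking for which $r$ a query follows. The table gives the result. Each class shown is exactly the class of definable sets, and $\mathcal H$ consists of the sets decidable from a fixed finite number of hyperjumps of the input.

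| Annotation functions | No negation | Hoare-minimal | Stable | Smyth-minimal |
|---|---|---|---|---|
| computable | $\Pi^1_1$ | $\mathcal H$ | $\Pi^1_2$ | $\Pi^1_3$ |
| semialgebraic, or none | decidable | decidable | decidable | $\Pi^1_1$ |

The first row is already attained with product, truncated difference, and the function in the Dawson–Sankoff bound on the probability of a union. Thus the question of [19] has a negative answer in the generality in which it was posed. Under the Smyth-minimal semantics the answer is negative whatever annotation functions are chosen.

The first row has two further consequences. The Hoare-minimal semantics, which is the well-founded semantics of this setting, is no more expressive than stratified negation. This is false for classical programs with function symbols. The Smyth-minimal semantics, on the other hand, depends on the set-theoretic universe: for one program with nine atoms, a query follows if and only if every real number is constructible.

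Section 2 recalls the framework, and Section 3 proves the upper bounds. Section 4 proves the lower bounds for the first three semantics, and Section 5 those for the fourth. Section 6 draws the consequences for proof procedures and set theory. Section 7 discusses related work, and Section 8 concludes.

## 2 Background: Gp-programs and Their Semantics

### 2.1 Programs and Stable Classes

Definitions 1–3 are from [19]. The Herbrand base is finite.

**Definition 1** A *basic formula* is a conjunction or a disjunction of atoms. An *annotation item* is built from constants in $[0,1]$ and annotation variables by annotation functions $[0,1]^n\to[0,1]$. An *annotation* is a pair $[\rho,\rho']$ of items. A *gp-program* is a finite set of clauses
$$F_0:\mu_0\leftarrow F_1:\mu_1\wedge\dots\wedge F_n:\mu_n\wedge\neg(G_1:\nu_1)\wedge\dots\wedge\neg(G_m:\nu_m),$$
with basic formulas $F_i,G_j$ and annotations $\mu_i,\nu_j$. Each annotation variable of the head must occur in the body. In ground instances, annotation variables take real values in $[0,1]$. □

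**Definition 2** 1) A *formula function* $h$ maps each ground basic formula to a closed, possibly empty, subinterval of $[0,1]$. It *satisfies* $F:\mu$ if $h(F)\subseteq\mu$. Formula functions form a complete lattice, with $h\le h'$ iff $h(F)\supseteq h'(F)$ for all $F$.

2) Consider the distributions on Herbrand interpretations that give every $F$ a probability in $h(F)$. The *tightening* of $h$ maps each $F$ to the set of probabilities that these distributions give it.

3) For a negation-free set $P$ of clauses, $S_P(h)(F)$ is the intersection of all $\mu$ such that $F:\mu$ heads a ground instance whose body $h$ satisfies. It is $[0,1]$ if there is no such instance. The monotonic operator $T_P$ maps $h$ to the tightening of $S_P(h)$.

4) The transform $ff(P,h)$ keeps the ground instances in which $h$ satisfies no $G_j:\nu_j$, and erases their negative literals. The operator $\mathcal{SF}_P(h)=lfp(T_{ff(P,h)})$ is anti-monotonic. □

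**Definition 3** A fixpoint of $\mathcal{SF}_P$ is a *stable formula function*. A finite set $C$ with $\mathcal{SF}_P(C)=C$ is a *stable class*. The inclusion-minimal non-empty stable classes are the periodic orbits of $\mathcal{SF}_P$, which we call *cycles*. With the naming of [19], put

- $C\le_{\mathbf{smyth}}C'$ if each member of $C$ is below some member of $C'$;
- $C\le_{\mathbf{hoare}}C'$ if each member of $C'$ is above some member of $C$.

A cycle is *Smyth-minimal* (*Hoare-minimal*) if no other cycle is below it in the respective ordering. □

We abbreviate $F:[\rho,1]$ by $F\ge\rho$, and $F:[0,\rho]$ by $F\le\rho$. The *value* of $F$ in $h$ is the left endpoint of $h(F)$, or $1$ if $h(F)$ is empty. Thus $h$ satisfies $F\ge c$ iff this value is at least $c$.

### 2.2 Queries and Annotation Functions

All constants in programs and queries are rational, except for the input $r$ below.

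**Definition 4** A *query* $Q$ is a ground annotated basic formula. It *follows* from a negation-free program $P$ if $lfp(T_P)$ satisfies it. It follows under the stable semantics if every stable formula function satisfies it. It follows under the Hoare-minimal (Smyth-minimal) semantics if every member of every Hoare-minimal (Smyth-minimal) cycle satisfies it.

Fix an atom $in$, and let $P_r$ be $P$ together with the fact $in:[r,r]\leftarrow$. The set *defined* by $P$ and $Q$ is $\{r\in[0,1)\mid Q\text{ follows from }P_r\}$. □

We use the notation
$$x\ominus y=\max(0,x-y),\qquad x\oplus y=\min(1,x+y),\qquad x\odot y=\max(0,x+y-1),$$
$$\sigma(x)=\sup_{k=1,2,\dots}\frac{(2k+1)x-1}{k(k+1)}.$$

**Definition 5** A program is

1) *computable* if its annotation functions are computable in the sense of computable analysis;
2) *semialgebraic* if they are definable without parameters in the ordered field of reals;
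3) *pure* if it has no annotation functions;
4) a *$\sigma$-program* if its annotation functions are among $xy$, $x\ominus y$ and $\sigma$. □

A $\sigma$-program can also use $x\oplus y=1\ominus((1\ominus x)\ominus y)$.

**Example 1** Let $X$ count how many of finitely many events occur, with $E[X]>0$. The Dawson–Sankoff inequality [7] states that
$$Prob(X\ge1)\ \ge\ E[X^2]\,\sigma\big(E[X]/E[X^2]\big).$$
The $k$-th term in the definition of $\sigma$ equals $x^2+(x-\frac1{k+1})(\frac1k-x)$. So $\sigma$ interpolates $x^2$ linearly between the points $1/k$. It is computable, and can be evaluated exactly on rationals. Moreover $\sigma(x)\ominus x^2=0$ iff $x\in\{0,1,\frac12,\frac13,\dots\}$. □

### 2.3 Trees and Hyperjumps

All classes $\Pi^1_n,\Sigma^1_n$ are lightface. The facts about them used here are in [23, Ch. 16].

Each $x\in[0,1)$ has a unique binary expansion of the form $0.1^{n_0}0\,1^{n_1}0\cdots$. Put $f_x=(n_0,n_1,\dots)$. The map $x\mapsto f_x$ is an order isomorphism onto $\mathbb N^{\mathbb N}$ with the lexicographic order, and is arithmetical in both directions. For a finite sequence $s$, the $x$ such that $f_x$ extends $s$ form a dyadic interval $I_s=[l_s,u_s)$.

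Let $\mathcal T$ be a tree of $n$-tuples of sequences of equal length. We call $(x_1,\dots,x_n)\in[0,1)^n$ a *branch* of $\mathcal T$ if $(f_{x_1},\dots,f_{x_n})$ is an infinite path. A point fails to be a branch iff it lies in $I_{s_1}\times\dots\times I_{s_n}$ for some equal-length tuple $(s_1,\dots,s_n)\notin\mathcal T$. By Kleene's normal form, every $\Pi^1_1$ relation on $[0,1)$ can be written as "there is no $z$ such that $(x_1,\dots,x_n,z)$ is a branch of $\mathcal T$", with $\mathcal T$ recursive.

Let $\mathcal T^X_e$ be the standard enumeration of trees, uniformly recursive in an oracle $X$. The *hyperjump* of $X$ is $J(X)=\{e\mid\mathcal T_e^X\text{ has no infinite path}\}$. Every $\Pi^1_1(X)$ set of numbers reduces to $J(X)$ uniformly. If $X$ computes $Y$, then $J(X)$ computes $J(Y)$ uniformly. We identify a real with the set of rationals below it, and a tuple with the join of its entries.

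**Definition 6** A relation or function is in $\mathcal H$ if there are a number $n$ and an oracle machine that compute its value at each argument $X$ from $J^n(X)$. The number and the machine form an *index*. We put $J^\omega=\{(n,e)\mid e\in J^n(\emptyset)\}$. □

By the facts just stated, $\mathcal H$ contains the $\Pi^1_1$ relations. It is closed, effectively in indices, under Boolean operations, number quantifiers, composition, and the passage from a relation $R(m,X)$ to the function $X\mapsto\{m\mid R(m,X)\}$.

## 3 Upper Bounds for Gp-programs

We first identify the Hoare-minimal class. For classical programs the corresponding fact is due to Baral and Subrahmanian [3].

**Lemma 1** Let $\ell=lfp(\mathcal{SF}_P^2)$. Then $\ell$ is below every member of every cycle, and $W=\{\ell,\mathcal{SF}_P(\ell)\}$ is the only Hoare-minimal cycle. Hence a query follows under the Hoare-minimal semantics iff $\ell$ satisfies it.

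*Proof.* The monotonic map $\mathcal{SF}_P^2$ permutes any cycle $C$. So $\mathcal{SF}_P^2(\inf C)\le\inf C$, and therefore $\ell\le\inf C$. Thus $W\le_{\mathbf{hoare}}C$. If $C\le_{\mathbf{hoare}}W$, then $C$ contains $\ell$, so $C=W$. □

Next we move from formula functions to a cube. Code an interval $[l,u]$ by $(l,1-u)$, and the empty interval by $(1,1)$. This gives an order embedding $c$ of the formula functions into some $[0,1]^N$. It has a monotonic left inverse $d$, which reads $(x,x')$ as $[x,1-x']$. Define
$$\Psi_r(\mathbf x,\mathbf y)=c\big(T_{ff(P_r,d(\mathbf y))}(d(\mathbf x))\big),\qquad\Gamma_r(\mathbf y)=lfp\,\Psi_r(\cdot,\mathbf y).$$
For any monotonic $T$, the fixpoints of $c\circ T\circ d$ are the codes of the fixpoints of $T$. Hence $\Gamma_r=c\circ\mathcal{SF}_{P_r}\circ d$, the cycles of $\Gamma_r$ code those of $\mathcal{SF}_{P_r}$, and $lfp(\Gamma_r^2)$ codes $\ell$.

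**Lemma 2** The map $(r,\mathbf x,\mathbf y)\mapsto\Psi_r(\mathbf x,\mathbf y)$ is semialgebraic if $P$ is semialgebraic, and arithmetical if $P$ is computable. A definition can be found effectively from $P$.

*Proof.* Instantiating the object variables leaves finitely many clauses. Before tightening, the left endpoint for $F$ is the supremum of $0$ and the left endpoints of the applicable heads $F:\mu$. The right endpoint is the corresponding infimum. Applicability is a Boolean combination of inequalities involving annotation items and coordinates of $\mathbf x,\mathbf y$. The code of the tightening is a semialgebraic function of these endpoints, since it is given by finite linear programs. This proves the first claim.

For the second claim, a left endpoint exceeds a rational $p\ge0$ iff some tuple $V\in[0,1]^m$ solves one of finitely many finite systems of inequalities $g\ge0$ and $g>0$. Each $g$ is computable in $(V,r,\mathbf x,\mathbf y)$. Replace the strict inequalities by $g-2^{-n}\ge0$, with $n$ quantified existentially. Solvability then reads $\max_V\min_j g_j\ge0$, and the maximum of a computable function over a cube is computable. So the condition is $\Sigma^0_2$. Right endpoints are symmetric. Composition with a semialgebraic function preserves arithmeticity, by quantifier elimination [25]. □

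The operator $\Gamma_r^2$ already involves two hyperjumps, and its least fixpoint may require transfinite iteration. The next theorem shows that finitely many further hyperjumps are nevertheless enough. The reason is that a monotonic function of one real variable is determined by countably many numbers.

**Theorem 1** Let $F(\mathbf x,Z)$ be in $\mathcal H$, and let $F(\cdot,Z)$ be a monotonic self-map of $[0,1]^N$ for each $Z$. Then $Z\mapsto lfp\,F(\cdot,Z)$ is in $\mathcal H$, effectively in $N$ and an index of $F$.

*Proof.* Let $N=1$. For rational $q\in[0,1]$, the set $U_q=\{x\mid F(x,Z)>q\}$ is upward closed. Put $g_q=\inf(U_q\cup\{1\})$. This infimum can be taken over rational points, so $g_q$ is an $\mathcal H$-function of $(q,Z)$. By composition, the relation $F(g_q,Z)>q$ is in $\mathcal H$. Let $D(Z)$ be a set of numbers coding all the $g_q$ and all these truth values. Then $D$ is in $\mathcal H$. We have
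$$x\in U_q\iff x>g_q\ \text{ or }\ \big(x=g_q\text{ and }F(g_q,Z)>q\big),$$
$$F(x,Z)\le x\iff\forall q\,(x\in U_q\Rightarrow q<x).$$
So the condition $F(x,Z)\le x$ is *arithmetical* in $x$ and $D(Z)$. A rational $p$ is less than the least fixpoint iff $p<x$ for every $x$ satisfying this condition. That statement is $\Pi^1_1$ in $D(Z)$, so the least fixpoint is computable from $J(D(Z))$.

For $N>1$, write $\mathbf x=(\mathbf u,v)$ with $v\in[0,1]$, and $F=(F_1,F_2)$ accordingly. By induction, $\lambda(v,Z)=lfp\,F_1(\cdot,v,Z)$ is in $\mathcal H$. It is monotonic in $v$. By the case $N=1$, the least fixpoint $v^*$ of $v\mapsto F_2(\lambda(v,Z),v,Z)$ is an $\mathcal H$-function of $Z$. Bekić's identity [4] gives $lfp\,F(\cdot,Z)=(\lambda(v^*,Z),v^*)$. All steps are effective. □

**Theorem 2** 1) A set defined by a computable program is $\Pi^1_1$ if the program is negation-free. It is in $\mathcal H$, $\Pi^1_2$ and $\Pi^1_3$ under the Hoare-minimal, stable and Smyth-minimal semantics, respectively.

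2) For semialgebraic programs, the first three semantics define semialgebraic sets, and query answering is decidable. The Smyth-minimal semantics defines $\Pi^1_1$ sets.

These bounds are effective in the program and the query.

*Proof.* 1) Satisfaction of a query is arithmetical and upward closed. Without negation, a query therefore follows iff all prefixpoints of $\Psi_r$ satisfy it. This is $\Pi^1_1$.

In general, "$p<\Gamma_r(\mathbf y)_i$" is $\Pi^1_1$ for the same reason. So $\Gamma_r$ and $\Gamma_r^2$ are in $\mathcal H$, and Lemma 1 and Theorem 1 settle the Hoare-minimal case.

The relation $\mathbf x=\Gamma_r(\mathbf y)$ says that $\mathbf x$ is a prefixpoint of $\Psi_r(\cdot,\mathbf y)$ lying below all others. It is $\Pi^1_1$. So being stable and being a cycle are $\Pi^1_1$ properties, and being Smyth-minimal is $\Pi^1_2$. Saying that all stable functions, or all Smyth-minimal cycles, satisfy the query is then $\Pi^1_2$, or $\Pi^1_3$.

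2) The least fixpoint of a definable monotonic map on $[0,1]^N$ is first-order definable. So $\Gamma_r$, its fixpoints and $lfp(\Gamma_r^2)$ are definable in the real field, and Tarski's decision procedure [25] applies.

For fixed $n$ and $m$, consider the statement "$C$ is a cycle of length $n$, and no other cycle of length $m$ is $\le_{\mathbf{smyth}}C$". It has a quantifier-free equivalent, computable from $n$ and $m$. Thus Smyth-minimality is arithmetical, and quantifying over $C$ gives $\Pi^1_1$. □

## 4 Least Fixpoints, Strata and Stable Formula Functions

### 4.1 Threshold Programs

For the lower bounds it is convenient to write infinitely many ground clauses over finitely many atoms.

**Definition 7** A *threshold rule* over atoms $a_1,\dots,a_k$ has the form
$$a_i\ge\alpha\ \leftarrow\ \bigwedge_{j\in K}a_j\ge\beta_j\ \wedge\ \bigwedge_{j\in M}\neg(a_j\ge\gamma_j)\ \wedge\ r\in[\delta,\delta'),$$
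with rational *parameters* $\alpha,\beta_j,\gamma_j,\delta,\delta'\in[0,1]$. Its *shape* is $(i,K,M)$. We omit the condition $r\in[0,1)$. A *threshold program* is a recursively enumerable set of such rules, given with a list of their shapes.

For $\mathbf y\in[0,1]^k$, a rule is *enabled* if $r\in[\delta,\delta')$ and $y_j<\gamma_j$ for all $j\in M$. A vector $\mathbf x$ *violates* the rule if $x_j\ge\beta_j$ for all $j\in K$, but $x_i<\alpha$. Let $G_r(\mathbf y)$ be the least $\mathbf x\in[0,1]^k$ that violates no enabled rule. It exists because such vectors are closed under infima. □

Add two atoms, $in$ and $nil$. Let $h_{\mathbf x}$ be the tightening of the constraints $a_j\ge x_j$ and $in:[r,r]$. Product distributions show that $h_{\mathbf x}(a_j)=[x_j,1]$, $h_{\mathbf x}(in)=[r,r]$ and $h_{\mathbf x}(nil)=[0,1]$. In particular, $h_{\mathbf x}\le h_{\mathbf x'}$ iff $\mathbf x\le\mathbf x'$.

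**Lemma 3** From a threshold program one can compute a $\sigma$-program $P$ on the atoms $a_1,\dots,a_k,in,nil$ such that $\mathcal{SF}_{P_r}(h)=h_{G_r(\mathbf y)}$ for all $r$ and $h$. Here $\mathbf y$ lists the values of $a_1,\dots,a_k$ in $h$.

*Proof.* We write one clause for each shape. The parameter tuples $\mathbf p=(p_1,\dots,p_m)$ of the rules of that shape form a recursively enumerable set. By the Davis–Putnam–Robinson–Matiyasevich theorem [16], every such set is effectively Diophantine. So there is an integer polynomial $D$ such that $\mathbf p$ belongs to a rule iff some positive integers $n_1,\dots,n_t$ satisfy
$$D(n_1,\dots,n_t)=0,\qquad p_l\,n_{2l}=n_{2l-1}-1\quad(1\le l\le m).$$
Substitute $n_j=1/U_j$, clear denominators, and sum the squares to obtain one polynomial equation $E(\mathbf p,\mathbf U)=0$. After scaling, $E=E^+-E^-$, where each of $E^\pm$ has non-negative rational coefficients with sum at most $1$. Both are then annotation items. Put
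$$e=(E^+\ominus E^-)\oplus(E^-\ominus E^+)\oplus\bigoplus_j\big(\sigma(U_j)\ominus U_j^2\big),\qquad\kappa=U_1\cdots U_t.$$
By Example 1, $\mathbf p$ belongs to a rule iff $e=0$ and $\kappa>0$ for some $\mathbf U\in[0,1]^t$.

Now regard the parameters as annotation variables, and take the clause
$$\begin{aligned}a_i\ge V\oplus\kappa\,(\delta'\ominus W)(\alpha\ominus V)\ \leftarrow\ &a_i\ge V\ \wedge\ in:[W,W]\ \wedge\ nil\ge e\oplus(\delta\ominus W)\\&\wedge\bigwedge_{j\in K}a_j\ge\beta_j\ \wedge\bigwedge_{j\in M}\neg(a_j\ge\gamma_j).\end{aligned}$$
Every value of $T_{ff(P_r,h)}$ has the form $h_{\mathbf x}$. So it suffices to show that $h_{\mathbf x}$ is a prefixpoint iff $\mathbf x$ violates no enabled rule.

An instance applies at $h_{\mathbf x}$ iff $V\le x_i$, $W=r$, $e=0$, $\delta\le r$, $\beta_j\le x_j$ for $j\in K$, and $y_j<\gamma_j$ for $j\in M$. The bound in its head is $V+\theta(\alpha\ominus V)$, where $\theta=\kappa(\delta'\ominus r)\le1$.

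Suppose $\mathbf x$ violates no enabled rule. If $\theta=0$, the bound is $V\le x_i$. If $\theta>0$, the parameters belong to an enabled rule, so $\alpha\le x_i$, and the bound is at most $\max(V,\alpha)\le x_i$. Conversely, if $\mathbf x$ violates an enabled rule, take its parameters, a witness $\mathbf U$, and $V=x_i$. The bound then exceeds $x_i$. □

Call a program on atoms *stratified* if the atoms can be ranked so that each head is ranked at least as high as the positive atoms of its body, and higher than the negated ones. Lemma 3 preserves stratification and the absence of negation.

**Example 2** i) (**Sweep.**) Let $\mathcal T$ be a recursive tree of pairs. Take the rules
$$w\ge u_s\leftarrow w\ge l_s\wedge r\in I_t\qquad\text{for }(t,s)\notin\mathcal T.$$
A value $z$ of $w$ violates an enabled rule iff $(r,z)\in I_t\times I_s$ for such a pair. So $w$ receives the least $z$ such that $(r,z)$ is a branch, and receives $1$ if there is none.

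ii) (**Complement.**) Let $a\Leftarrow 1-b$ denote the rules $a\ge1-c\leftarrow\neg(b\ge c)$, for all rational $c\in[0,1]$. If $b$ has value $y$ in $\mathbf y$, they give $a$ the value $1-y$. □

We write $a\in I_s$ for $a\ge l_s\wedge\neg(a\ge u_s)$. This has its literal meaning whenever $a$ has the same value in $\mathbf y$ and in $G_r(\mathbf y)$.

### 4.2 The Sets Defined

**Theorem 3** Let $A\subseteq[0,1)$.

1) If $A$ is $\Pi^1_1$, it is defined by a negation-free $\sigma$-program.

2) If $A$ is in $\mathcal H$, it is defined by a stratified $\sigma$-program, computable from an index of $A$. For each input, the only cycle of this program is a single stable formula function.

3) If $A$ is $\Pi^1_2$, it is defined by a $\sigma$-program under the stable semantics. There is also a $\sigma$-program that has a stable formula function exactly for the inputs $r\notin A$.

*Proof.* By Lemma 3 it suffices to give threshold programs.

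1) Sweep the tree of the normal form of $A$, and use the query $w\ge1$.

2) Split $g\in\mathbb N^{\mathbb N}$ into columns $g_e(j)=g(\langle e,j\rangle)$, using a recursive pairing that increases in $j$. Consider the pairs $(f,g)$ in which each column $g_e$ either is $1,0,0,\dots$ or is $0$ followed by a path of $\mathcal T_e^f$. This condition is $\Pi^0_1$, so it describes the paths of a recursive tree $\mathcal T$.

For each $f$ the admissible $g$ form a non-empty closed set. Let $g$ be its lexicographically least member. If $e\in J(f)$, then $g_e(0)=1$. If $e\notin J(f)$, then $g_e(0)=0$, since otherwise replacing column $e$ would lower $g$. So $g$ computes $J(f)$ uniformly.

Take atoms $w_1,\dots,w_n$. Let $w_1$ sweep $\mathcal T$ as in Example 2. Let $w_{i+1}$ sweep $\mathcal T$ with the condition $w_i\in I_t$ in place of $r\in I_t$. Define $z_0=r$, and let $z_{i+1}$ be least such that $(z_i,z_{i+1})$ is a branch. Then $f_{z_n}$ computes $J^n(f_r)$ uniformly, and $J(f_r)$ computes $r$. So for a suitable $n$, one machine decides whether $r\in A$ from the oracle $f_{z_n}$. Add the rule $q\ge1\leftarrow w_n\in I_s$ for each $s$ on which this machine accepts without querying beyond $s$.

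By induction on $i$, after $i$ or more applications of $G_r$ to any vector, the atoms $w_1,\dots,w_i$ have the values $z_1,\dots,z_i$. So $G_r^{n+1}$ is constant, and its value is the only periodic point of $G_r$. There $q\ge1$ holds iff $r\in A$.

3) Choose a recursive $\mathcal T$ such that $r\in A$ iff for each $x\in[0,1)$ some $(r,x,z)$ is a branch. Take
$$a\Leftarrow1-\bar a,\qquad\bar a\Leftarrow1-a,\qquad q\ge1\leftarrow\neg(w\ge1),$$
$$w\ge u_s\leftarrow w\ge l_s\wedge r\in I_t\wedge a\in I_{t'}\qquad\text{for }(t,t',s)\notin\mathcal T.$$
There is exactly one fixpoint for each value $x\in[0,1]$ of $a$. If $x=1$, no sweep rule is enabled, so $q$ has value $1$. If $x<1$, then $q$ has value $1$ when some $(r,x,z)$ is a branch, and $0$ otherwise. So the query $q\ge1$ defines $A$.

Adding $p\ge1\leftarrow q\ge1\wedge\neg(p\ge1)$ removes exactly the fixpoints in which $q$ has value $1$. This proves the last assertion. □

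Combining Theorem 2 with part 2) eliminates recursion through negation.

**Corollary 1** From a computable program and a query one can compute a stratified $\sigma$-program and a query that define the same set under the Hoare-minimal semantics. □

## 5 Smyth-minimal Stable Classes

### 5.1 Saturation

In Example 11 of [19], a cycle that oscillates between two extremes fails to be Smyth-minimal because other cycles lie between them. We use this effect to test whether such cycles exist.

Fix $r$. Suppose every negative literal of $P$ has the form $\neg(p\ge\rho)$, where $p$ is one of the *state atoms* $a,\bar a,v_1,\dots,v_m$, and $m\ge1$. The *state* of $h$ is the vector $(x,\bar x,\mathbf v)$ of their values.

Then $\mathcal{SF}_{P_r}(h)$ depends only on the state $\mathbf s$ of $h$. Call it $\Theta(\mathbf s)$, and let $G(\mathbf s)$ be its state. The map $\Theta$ is anti-monotonic, because lowering the state adds clauses to the transform. The map $K\mapsto\Theta(K)$ is a bijection from the cycles of $G$ to those of $\mathcal{SF}_{P_r}$. Its inverse takes a cycle to its set of states.

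**Definition 8** The program is *saturating* if $G(x,\bar x,\mathbf v)$ always has the form $(1-\bar x,1-x,\mathbf v')$, where

i) $\mathbf v'=\mathbf 1$ if $x+\bar x<1$ or $\mathbf v=\mathbf 0$;

ii) $\mathbf v'=\mathbf 0$ if $x+\bar x\ge1$ and $\mathbf v=\mathbf 1$.

Then $E_x=\{(x,1-x,\mathbf 0),(x,1-x,\mathbf 1)\}$ is a cycle of $G$ for each $x\in[0,1]$. Any other cycle whose states begin with $(x,1-x)$ is an *inner cycle over $x$*. □

**Lemma 4** Let the program be saturating. Let $Q$ hold throughout $\Theta(K)$ for each inner cycle $K$, and fail in $\Theta(x,1-x,\mathbf 1)$ for each $x$. Then $Q$ follows under the Smyth-minimal semantics iff there is an inner cycle over every $x\in[0,1]$.

*Proof.* Suppose a cycle $K$ has a state with $x+\bar x\ne1$. Since $G$ replaces this sum by $2-(x+\bar x)$, we may assume $x+\bar x<1$. Two steps later the state is $(x,\bar x,\mathbf 0)$, which is below both states of $E_x$. So $\Theta(E_x)\le_{\mathbf{smyth}}\Theta(K)$, and $\Theta(K)$ is not minimal. Hence $Q$ follows iff no $\Theta(E_x)$ is minimal.

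If $K$ is an inner cycle over $x$, then $(x,1-x,\mathbf 0)$ is below all its states. So $\Theta(K)\le_{\mathbf{smyth}}\Theta(E_x)$, and $\Theta(E_x)$ is not minimal.

Conversely, let $\Theta(K)\le_{\mathbf{smyth}}\Theta(E_x)$ with $K\ne E_x$. Each state $(y,\bar y,\mathbf v)$ of $K$ has $y\le x$ and $\bar y\le1-x$. The same holds for its successor, so $1-\bar y\le x$ and $1-y\le1-x$. Thus $(y,\bar y)=(x,1-x)$, and $K$ is an inner cycle over $x$. □

**Theorem 4** Every $\Pi^1_3$ set $A\subseteq[0,1)$ is defined, under the Smyth-minimal semantics, by a $\sigma$-program with nine atoms.

*Proof.* Choose a recursive $\mathcal T$ such that $r\in A$ iff for each $x\in[0,1)$ there is a $y\in[0,1)$ for which no $(r,x,y,z)$ is a branch. We use state atoms $a,\bar a,b,\bar b$ and further atoms $b',w,q$. Lemma 3 adds two more. In the following rules, $c$ ranges over the rationals in $[0,1]$, $p$ over $\{b,\bar b\}$, and $(t,t',t'',s)$ over the tuples outside $\mathcal T$.

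1. $a\Leftarrow1-\bar a$, $\quad\bar a\Leftarrow1-a$, $\quad b'\Leftarrow1-\bar b$.
2. $w\ge u_s\leftarrow w\ge l_s\wedge r\in I_t\wedge a\in I_{t'}\wedge b'\ge l_{t''}\wedge\neg(b\ge u_{t''})$, and $w\ge1\leftarrow a\ge1$.
3. $b\ge1-c\leftarrow w\ge1\wedge\neg(\bar b\ge c)$, and $\bar b\ge1-c\leftarrow w\ge1\wedge\neg(b\ge c)$.
4. $p\ge1\leftarrow\neg(a\ge c)\wedge\neg(\bar a\ge1-c)$, and $p\ge1\leftarrow\neg(b\ge c)\wedge\neg(\bar b\ge1-c)$.
5. $q\ge\frac12\leftarrow p\ge\frac12$.

At a state $(x,\bar x,y,\bar y)$, some rule of group 4 is enabled iff $x+\bar x<1$ or $y+\bar y<1$. No rule of group 3 is enabled if $y=\bar y=1$. So the program is saturating.

Let $\bar x=1-x$. If $y+\bar y<1$, the next state is in $E_x$. If $y+\bar y>1$, the new values of $b,\bar b$ are at most $1-\bar y$ and $1-y$, so they sum to less than $1$. Hence $y+\bar y=1$ on every inner cycle.

At such a state, $b'$ receives $y$. By group 2, $w$ receives $1$ iff either $x=1$, or $x,y<1$ and no $(r,x,y,z)$ is a branch. In that case group 3 makes the state a fixpoint. Otherwise the next state is $(x,1-x,0,0)\in E_x$.

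So there are inner cycles over all $x\in[0,1]$ iff $r\in A$. By group 5, the query $q\ge\frac12$ meets the hypotheses of Lemma 4. □

### 5.2 Programs without Annotation Functions

A pure program can still do arithmetic, because tightening computes the Boole–Fréchet bounds. Put $x\boxplus y=\min(x,\frac12)+\min(y,\frac12)$. Let $\Delta x$ and $\nabla x$ be the $0/1$ indicators of $x=1$ and $x>0$.

**Definition 9** A *network* is a finite set of nodes with one equation for each node $v$, of a form listed below. Some nodes are *state nodes*, and $a^-$ denotes a given old value of the state node $a$. The *program of the network* has an atom for each node, the fact $H\ge\frac12\leftarrow$, and the clauses in the table. The atoms $B,C$ are new for each equation.

| Equation | Clauses |
|---|---|
| $v=c$, a rational | $v\ge c\leftarrow$ |
| $v=r$ | $v\ge V\leftarrow in\ge V$ |
| $v=\max(a,b)$ | $v\ge V\leftarrow a\ge V$; $\quad v\ge V\leftarrow b\ge V$ |
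| $v=\min(a,b)$ | $v\ge V\leftarrow a\ge V\wedge b\ge V$ |
| $v=\Delta a$ | $v\ge1\leftarrow a\ge1$ |
| $v=a\odot b$ | $B\ge V\leftarrow a\ge V$; $\quad C\ge V\leftarrow b\ge V$; $\quad v\ge V\leftarrow(B\wedge C)\ge V$ |
| $v=a\boxplus b$ | $B\ge V\leftarrow a\ge V\wedge H\ge V$; $\quad C\ge V\leftarrow b\ge V\wedge H\ge V$; $\quad(B\wedge C)\le0\leftarrow$; $\quad v\ge V\leftarrow(B\vee C)\ge V$ |
| $v=1-r$ | $B\le V\leftarrow in\le V$; $\quad(B\vee C)\ge1\leftarrow$; $\quad v\ge V\leftarrow C\ge V$ |
| $v=1-a^-$ | $B\le V\leftarrow\neg(a\ge V)$; $\quad(B\vee C)\ge1\leftarrow$; $\quad v\ge V\leftarrow C\ge V$ |

□

This program is pure. The equations are monotonic in the nodes, so they have a least solution.

**Lemma 5** Let $P$ be the program of a network, and take the old values from $h$. Then the values of the nodes in $\mathcal{SF}_{P_r}(h)$ form the least solution of the network.

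*Proof.* Write $v^*$ for the least solution. Let the formula function $g$ impose the facts of $P_r$, the constraints $v\ge v^*$, and the following further constraints:

- $B\ge a^*$ and $C\ge b^*$, for an equation with $\odot$;
- $B\ge\min(a^*,\frac12)$ and $C\ge\min(b^*,\frac12)$, for an equation with $\boxplus$;
- $B\le r$ or $B\le a^-$, for the last two kinds.

Partition the atoms into the pairs $\{B,C\}$ and singletons. Each constraint lies within one block, and the constraints of each block are satisfiable. Product distributions show that, on formulas within a block, the tightening $h^*$ of $g$ can be computed block by block.

Thus each node $v$ has value $v^*$ in $h^*$. For the last four kinds of equation, the formulas $B\wedge C$, $B\vee C$, $C$ and $C$ have the values $a^*\odot b^*$, $a^*\boxplus b^*$, $1-r$ and $1-a^-$, respectively. It follows that $S_{ff(P_r,h)}(h^*)=g$. So $h^*$ is a fixpoint, and $\mathcal{SF}_{P_r}(h)\le h^*$.

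For the converse, every distribution satisfies $Prob(B\wedge C)+Prob(B\vee C)=Prob(B)+Prob(C)$. With the clauses, this forces each node in $\mathcal{SF}_{P_r}(h)$ to have at least the value of its right-hand side. These values form a prefixpoint of the network, so they are at least the $v^*$. □

Networks can also compute $\oplus$ and $\nabla$. With $M=\max(x,y)$, the cases $M\le\frac12$ and $M\ge\frac12$ both give
$$x\oplus y=M\boxplus\big((M\odot\tfrac12)\boxplus\min(x,y)\big).$$
As in [18], $\nabla x$ is the least solution of $v=x\oplus v$. This is the only recursion our networks use, so their least solutions are found by evaluating the operations in order.

A *term* is built from variables and rationals in $[0,1]$ by $\min,\max,\oplus,\odot,\Delta,\nabla$ and $x\mapsto1-x$. Terms express $x\ominus y=x\odot(1-y)$ and the indicator $\Delta(x\oplus(1-y))$ of $x\ge y$. They therefore express definitions by cases. The dualities $\min/\max$, $\oplus/\odot$ and $\Delta/\nabla$ give each term a *normal form* in which only variables are complemented.

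**Lemma 6** Let $A\subseteq[0,1)$ be $\Pi^1_1$. There is a family of partial self-maps $\varphi_{r,x}$ of some $[0,1]^n$ such that $r\in A$ iff $\varphi_{r,x}$ has a periodic point for every $x\in[0,1]$. Its coordinates $\varphi_i$ and the indicator $dom$ of its domain are terms in $r,x,p_1,\dots,p_n$.

*Proof.* Let $\mathcal T$ be the tree of the normal form of $A$. Take a counter machine [17] that reads the binary expansions of $r,x\in[0,1)$ from two one-way streams. It halts when it finds $(t,s)\notin\mathcal T$ with $(r,x)\in I_t\times I_s$. Then $r\in A$ iff it halts for all $x<1$.

Let $\varphi_{r,1}$ be the identity. For $x<1$, the coordinates hold a unit $\varepsilon$, a clock $\tau$, the control state coded by a rational, the counters as multiples of $\varepsilon$, and the unread parts $\xi_1,\xi_2$ of the streams. The map is defined iff $\varepsilon>0$, $\tau\le1-\varepsilon$, and the control code is valid. It never changes $\varepsilon$.

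In a non-halting control state, the map adds $\varepsilon$ to $\tau$ and executes one instruction. A counter $c$ is replaced by $c\oplus\varepsilon$ or $c\ominus\varepsilon$, or is compared with $0$. Reading from $\xi$ yields the bit $1$ and the remainder $\xi\odot\xi$ if $\xi\ge\frac12$. Otherwise it yields the bit $0$ and the remainder $\xi\oplus\xi$.

In the halting state the map *resets*. It restores the initial control state, sets $\tau$ and the counters to $0$, and sets $(\xi_1,\xi_2)=(r,x)$.

A periodic orbit contains a reset, since all other steps increase $\tau$. After a reset no counter exceeds $\tau$, so no increment is truncated. The orbit therefore follows the true computation until the next reset, and the machine halts. Conversely, if the machine halts after $N$ steps, the initial configuration with $\varepsilon=1/(N+1)$ is periodic. □

**Theorem 5** Every $\Pi^1_1$ set $A\subseteq[0,1)$ is defined by a pure program under the Smyth-minimal semantics.

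*Proof.* Take $\varphi$ from Lemma 6. Our network has the pairs of state nodes $(a,\bar a)$ and $(b_i,\bar b_i)$ for $1\le i\le n$.

For a term $t$, let $\widehat t$ be a node computing its normal form under the following substitution. Replace $p_i$ by $1-\bar b_i^-$, and $1-p_i$ by $1-b_i^-$. Likewise replace $x$ by $1-\bar a^-$, and $1-x$ by $1-a^-$. If the old values of each pair sum to $1$, then $\widehat t=t(r,a^-,b_1^-,\dots,b_n^-)$.

Take the equations $a=1-\bar a^-$, $\ \bar a=1-a^-$, $\ q=\max(b_1,\bar b_1)$, and
$$\begin{aligned}under&=\max_{\text{all pairs }(v,\bar v)}\nabla\big((1-v^-)\odot(1-\bar v^-)\big),\\ok&=\min\Big(\widehat{dom},\ \min_i\Delta\big((1-b_i^-)\oplus(1-\bar b_i^-)\big)\Big),\\b_i&=\max\big(under,\min(ok,\widehat{\varphi_i})\big),\\\bar b_i&=\max\big(under,\min(ok,\widehat{1-\varphi_i})\big).\end{aligned}$$
Here $under$ is $1$ if some pair has old sum less than $1$, and is $0$ otherwise. Also, $ok=0$ if some pair $(b_i,\bar b_i)$ has old sum greater than $1$. By Lemma 5, the program of this network is saturating.

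Consider a state beginning with $(x,1-x)$. If some pair does not sum to $1$, the next state is in $E_x$. Otherwise the state represents the point $\mathbf p=(b_1^-,\dots,b_n^-)$. The next state then represents $\varphi_{r,x}(\mathbf p)$ if this is defined, and is in $E_x$ if not. So the inner cycles over $x$ correspond exactly to the periodic orbits of $\varphi_{r,x}$.

The query $q\ge\frac12$ meets the hypotheses of Lemma 4. By Lemma 6 it defines $A$. □

Theorems 2–5 establish the table of Section 1.

## 6 Proof Procedures and Independence

A sound and complete proof procedure would make the set of queries that follow recursively enumerable. We can now say how far that set is from being so.

**Corollary 2** 1) For $\sigma$-programs, query answering is $\Pi^1_1$-complete without negation. It is many-one equivalent to $J^\omega$ under the Hoare-minimal semantics, $\Pi^1_2$-complete under the stable semantics, and $\Pi^1_3$-complete under the Smyth-minimal semantics. Existence of a stable formula function is $\Sigma^1_2$-complete.

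2) For pure programs, query answering under the Smyth-minimal semantics is $\Pi^1_1$-complete.

*Proof.* The upper bounds come from Theorem 2 and its proof. In the Hoare-minimal case, a computation from $J^n(\emptyset)$ is settled by one question to $J^{n+1}(\emptyset)$.

For a $\Pi^1_k$-complete set $B$ of numbers, apply Theorems 3–5 to $A=\{r\mid f_r(0)\in B\}$, and use the inputs $r=1-2^{-n}$. For $J^\omega$, an $\mathcal H$-index of $\{r\mid e\in J^n(\emptyset)\}$ is computable from $(n,e)$, so Theorem 3 applies. □

Lemma 3 puts annotation functions in clause bodies. Confining them to heads, and requiring monotonic dependence on derived values, does not restore a proof procedure.

**Theorem 6** There is a computable annotation function $g(V,W,X)$, non-decreasing in $V$ and non-increasing in $W$, with the following property. For the program
$$v\ge g(V,W,X)\leftarrow v\ge V\wedge in:[X,X]\wedge\neg(w\ge W),\qquad w\ge1\ominus V\leftarrow\neg(v\ge V),$$
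the set of rational inputs for which $w\ge1$ follows is $\Pi^1_1$-hard. This holds under each of the three semantics for negation.

*Proof.* Write $\mathcal T_e$ for $\mathcal T_e^\emptyset$. For rationals $c<d$ in $[0,1]$, call $(e,c,d)$ *safe* if no $s\notin\mathcal T_e$ has $l_s\le c$ and $u_s\ge d$. Safety is decidable, since the finitely many $I_s$ of length at least $d-c$ can be listed. Put
$$\Phi_e(z)=\inf\big(\{1\}\cup\{d\mid(e,c,d)\text{ is safe for some }c>z\}\big).$$
Then $\Phi_e(z)\ge z$. We claim that for $z<1$, equality holds iff $z$ is a branch of $\mathcal T_e$.

If $z\in I_s$ with $s\notin\mathcal T_e$, then $\Phi_e(z)\ge u_s>z$. Now let $z$ be a branch and let $d\in(z,1]$ be rational. Only finitely many $s\notin\mathcal T_e$ have $u_s\ge d$ and $l_s\le(z+d)/2$, and each of them has $l_s>z$. So $(e,c,d)$ is safe for every rational $c>z$ close enough to $z$. This proves the claim.

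Enumerate the safe triples as $(e_j,c_j,d_j)$ for $j\ge1$, and let
$$g(V,W,X)=V+\sum_j2^{-j}\big((1-d_j)\ominus V\big)(c_j\ominus W)(X\ominus l_{(e_j)})(u_{(e_j)}\ominus X).$$
Here $(e)$ is the sequence with the single entry $e$. This function is computable, takes values in $[0,1]$, and has the required monotonicity.

Let the input be the midpoint of $I_{(e)}$. A value of $v$ is closed under the first clause iff it is at least $1-d$ for all safe $(e,c,d)$ with $c>w^-$. So $\mathcal{SF}$ acts on the values of $(w,v)$ by $(z,y)\mapsto(1-y,\,1-\Phi_e(z))$. Two steps send $z$ to $\Phi_e(z)\ge z$, so $\Phi_e(z)=z$ on every cycle.

If $e\in J(\emptyset)$, the claim shows that $w$ has value $1$ on every cycle. Otherwise a branch $z$ yields a stable formula function $h$ with values $(z,1-z)$, in which the query fails. By Lemma 1 it also fails in $\ell$. Finally, $\{h\}$ is Smyth-minimal: if all members of a cycle are below $h$, then by anti-monotonicity they are also above $h$. So under each semantics the query follows iff $e\in J(\emptyset)$. □

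For the last corollary we use the following facts [11].

- The constructible reals form a $\Sigma^1_2$ set, and a Cohen real is not constructible.
- One $\Sigma^1_2$ formula defines a non-measurable subset of $[0,1)$ if $V=L$.
- Martin's axiom with $2^{\aleph_0}>\aleph_1$ is consistent relative to ZFC, and makes every $\Sigma^1_2$ set Lebesgue measurable.

**Corollary 3** Assume that ZFC is consistent.

1) There are a $\sigma$-program with nine atoms and a query such that, provably in ZFC, the query follows under the Smyth-minimal semantics iff every real is constructible. Whether it follows is independent of ZFC.

2) There is a $\sigma$-program $P$ such that the Lebesgue measurability of $\{r\mid P_r\text{ has a stable formula function}\}$ is independent of ZFC.

*Proof.* 1) "Every real is constructible" is a $\Pi^1_3$ sentence. Apply Theorem 4, whose proof is carried out in ZFC, and fix the input $0$. The query follows in $L$, and does not follow after a Cohen real is added.

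2) Apply the last assertion of Theorem 3 to the negation of the $\Sigma^1_2$ formula above. □

By Theorem 2 and Shoenfield's absoluteness theorem for $\Pi^1_2$ statements [11], forcing cannot change the answer to a query on a computable program under the other three semantics.

## 7 Discussion

The closest earlier results concern classical programs *with* function symbols. There, stratified programs define the arithmetical sets, as shown by Apt and Blair [2]. The well-founded and the cautious stable semantics both define the $\Pi^1_1$ sets, by the work of Schlipf [24] and of Marek, Nerode and Remmel [15]. Computable gp-programs exceed these bounds over a finite Herbrand base. They also order the semantics differently: the well-founded semantics matches stratified negation and is strictly weaker than the stable semantics, since $\mathcal H$ is closed under complement and $\Pi^1_2$ is not.

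Kifer and Subrahmanian [13] showed that operators of annotated programs can be discontinuous, and the sweep of Example 2 rests on this phenomenon. Termination and complexity for related probabilistic languages are studied in [6, 8, 14]. Abadi and Halpern [1] proved high undecidability for first-order logics of probability, which have explicit quantifiers over the reals. Grohe and Lindner [10] proved that Datalog queries on continuous probabilistic databases are measurable. Corollary 3 shows that ZFC, if consistent, proves no such theorem for the stable semantics of $\sigma$-programs. We know of no earlier classification of the semantics of [19] by expressive power.

For a fixed input, the program of Theorem 6 can be read as a normal fuzzy program with two rules and one continuous monotonic connective. That theorem therefore also bears on the fuzzy well-founded and stable semantics, for which see [12].

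Several tools come from elsewhere. Computing hyperjumps from leftmost paths is a standard device of recursion theory. Encoding Diophantine equations by real functions goes back to Richardson [22]. Lemma 4 is in the spirit of the saturation technique of Eiter and Gottlob [9]. Lemma 6 adapts the simulation of counter machines by piecewise affine maps, as used by Blondel et al. [5].

## 8 Conclusions

We have determined the expressive power of the least-fixpoint, Hoare-minimal, stable and Smyth-minimal semantics for gp-programs with computable annotation functions. None of the four has a sound and complete proof procedure, with or without negation as failure. Restricting to semialgebraic annotation functions makes the first three decidable. The fourth remains $\Pi^1_1$-complete even for pure programs.

Two questions are left open. One is the exact computational complexity of the decidable cases. The other is the exact expressive power when computable annotation functions occur only in heads, for which Theorem 6 gives a lower bound.
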